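# How Much Shared Randomness Does a Networked Defense Need? A Cube-Root Law in a General Lotto Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked weakest-link General Lotto game of Shojaeighadikolaei and Paarporn, the defender drives all of its resource types with one continuous random variable. We ask how much of this correlation is needed when each resource type has its own operator. The operators agree on a plan, observe a common secret signal with $K$ values, and then randomize independently. Let $d$ be the largest number of resource types effective against a single attack type. We prove that, for every network, the smallest $K$ that attains the centralized equilibrium value at all budgets is $\Theta(d^{1/3})$, with absolute constants. One suitably biased shared bit always secures a fraction $e^\gamma/2>0.89$ of that value. With no signal, the guarantee is of order $\lambda^\tau$ when the defender's budgets are scaled by $\lambda\to0$, where $\tau$ is the set cover number of the network. We also find the exact no-signal value for two specialized resources whose budgets do not exceed the attacker's.

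## I. Introduction

A defender facing a strategic attacker has to be unpredictable. When its assets are run by different teams or devices, it may also need their random choices to be correlated. This requires distributing a secret before each deployment, so it is useful to know how large the secret must be.

The issue is prominent in the networked defense weakest-link (NDWL) game of [1]. There, several resource types add up to protect against each attack type, and the defender must withstand every attack type. The strategies of [1] make every allocation a multiple of one uniform random variable. Two or more operators cannot reproduce such a strategy from finitely many shared bits.

In this paper, we ask whether a finite signal can nevertheless attain the same value, and how large it must be. The question owes its content to the network. In the specialized-resource model of [2], each attack type has one protector, and one bit suffices. In a network, many operators must jointly produce a sum with a prescribed law, each within its own budget.

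The General Lotto models of [1]–[3] treat the defender as one decision maker. The closest work to ours is that of Paarporn, Chandan, Alizadeh and Marden [4]. They study two independent sub-colonels in a two-battlefield Blotto game, and identify budget divisions that do and do not recover the centralized value. For finite games, independently randomizing teams are studied in [5], [6]. Brice, Henzinger and Thejaswini [7] show that a shared random source needs no more values than the opponent has actions. That bound is vacuous here, since the attacker has a continuum of actions. To our knowledge, the signal size needed in a Lotto game has not been studied.

We make three contributions. First, we show that the signal size needed for exact optimality at all budgets lies between $(d/12)^{1/3}$ and $Cd^{1/3}$ for every network, where $d$ is the largest number of protectors of one attack type (Sections III-A and III-B). Thus $\frac13\log_2d+O(1)$ bits are necessary and sufficient. Second, we show that one biased bit always secures more than 89% of the value, whereas without a signal the guarantee at small budgets is governed by set cover (Section III-C). Third, we solve the specialist–generalist example of [1] with one bit, and its independent-defense benchmark with no signal when the defender is the weaker side on both attack types (Section IV).

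## II. System Model

### A. Networked Defense Weakest-Link Game

We recall the game $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$ of [1]. There are attack types $i=1,\dots,n$ and defensive resource types $j=1,\dots,m$. The effectiveness matrix is $W=[w_{j,i}]\in\mathbb R_+^{m\times n}$. We assume throughout that each column of $W$ has a positive entry.

The defender chooses a law for $\boldsymbol x\in\mathbb R_+^{n\times m}$ with $\mathbb E\sum_i x_{i,j}\le X_j$. The attacker independently chooses a law for $y\in\mathbb R_+^n$ with $\mathbb Ey_i=Y_i$. All budgets are positive. The defender's payoff is
$$
\Pr(Z_i\ge y_i\ \ \forall i),\qquad Z_i:=\sum_{j=1}^m w_{j,i}x_{i,j}.
$$
In [1] the defender's budgets are met with equality. This makes no difference, since unspent budget can be added as a constant.

A *routing matrix* is a nonnegative matrix $S=[s_{j,i}]$ whose rows sum to one. Define
$$
z_i(S)=\sum_j w_{j,i}X_js_{j,i},\qquad \alpha(S)=\sum_i\frac{Y_i}{z_i(S)}.
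$$
Fix a minimizer $S^\star$ of $\alpha$, and write $\alpha^\star=\alpha(S^\star)$ and $z_i^\star=z_i(S^\star)>0$. Let $L(\alpha)=1-\alpha/2$ for $\alpha\le1$, and $L(\alpha)=1/(2\alpha)$ for $\alpha\ge1$.

#### Performance metrics and solution concept

The *guarantee* of a defender strategy is the infimum of its payoff over attacker strategies. The best guarantee is the *centralized value* $V$, and a strategy attaining it is *optimal*.

Theorem 3 of [1] gives $V\ge L(\alpha^\star)$. Equality is proved there for a two-attack-type example and left open in general. It follows from a routine first-order argument, which we include because we also need the equality case.

**Lemma 1.** *We have $V=L(\alpha^\star)$. If $\alpha^\star<1$, then under every optimal strategy each $Z_i$ is uniform on $[0,2z_i^\star]$.*

*Proof.* For any defender strategy, the vector of means $z_i=\mathbb EZ_i$ is bounded above by $z(S)$ for some routing matrix $S$. First-order optimality of $S^\star$ therefore gives
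$$
\sum_i Y_iz_i/(z_i^\star)^2\le\alpha^\star. \tag{1}
$$
Let $\hat\alpha=\max\{1,\alpha^\star\}$. With probability $Y_i/(\hat\alpha z_i^\star)$, let the attacker use type $i$ alone, with $y_i$ uniform on $[0,2\hat\alpha z_i^\star]$. With the remaining probability, let $y=0$. The attack of type $i$ succeeds with probability $f_i\ge1-z_i/(2\hat\alpha z_i^\star)$. By (1), the attacker wins with probability at least
$$
\alpha^\star/\hat\alpha-\alpha^\star/(2\hat\alpha^2)=1-L(\alpha^\star).
$$

Now let $\alpha^\star<1$ and let the defense be optimal. Then the attack above is a best response, and $f_i=1-z_i/(2z_i^\star)$ for each $i$.

Fix $i$ and $t>0$. For small $p>0$, the attacker can play $y_i=t$ alone with probability $p$, reduce the probability of the uniform attack of type $i$ by $pt/z_i^\star$, and adjust the probability of $y=0$. This cannot help the attacker, so
$$
\Pr(Z_i<t)\le ct\quad\text{for all }t>0,\qquad c:=f_i/z_i^\star .
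$$
Hence $c>0$ and $2cz_i\ge1$, with equality only if $Z_i$ is uniform on $[0,1/c]$. But $2cz_i=1-(1-z_i/z_i^\star)^2$. So equality holds, $z_i=z_i^\star$, and $1/c=2z_i^\star$. ∎

### B. Signal-Limited Defense Architecture

Operator $j$ controls the vector $(x_{1,j},\dots,x_{n,j})$.

**Definition 1 ($K$-signal strategies).** A defender strategy is a *$K$-signal strategy* if there is a random variable $\sigma$ with at most $K$ values, conditionally on which the operators' vectors are independent. The best guarantee of such a strategy is $V_K$.

The defender chooses the law of $\sigma$. The attacker knows the strategy but does not observe $\sigma$. Thus $V_1$ describes independent operators, and $V_2$ describes operators who share one possibly biased bit.

The value $V_K$ is attained. Indeed, take a maximizing sequence along which the signal probabilities converge. For each signal value with positive limiting probability, the operators' conditional laws have bounded means, so they converge weakly along a subsequence. The limit is a feasible $K$-signal strategy. The defender's winning set is closed, so by the portmanteau theorem the limit guarantees $V_K$.

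Our main object is the *signal size* of the network,
$$
K(W):=\min\{K:\ V_K=V\text{ for all budgets }\mathbf X,\mathbf Y\}.
$$
It is not evident that this is finite. We also use two parameters of $W$:

- The *degree* is $d=\max_i|\{j:w_{j,i}>0\}|$.
- A *cover* is a set of resource types that contains, for each $i$, some $j$ with $w_{j,i}>0$. The *cover number* $\tau$ is the least size of a cover.

### C. Relation to Existing Models

The case $K=1$ is the team max-min problem of [5] and the Lotto counterpart of [4]. By Lemma 1, it leads to factorizations of the uniform law into independent summands. These were studied by Lewis [8]; see [9] for recent work on the discrete analogue. We use the classical factorization by binary digits in Section IV.

For $K>1$ we need finite *mixtures* of convolutions. Distributed simulation [10] also minimizes a signal that makes variables conditionally independent, but it prescribes their joint law. Here only the law of the sum and the individual means are prescribed.

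Hegazy et al. [11] write the uniform law as an infinite mixture of shifted and scaled copies of a given density, by repeatedly removing one copy and recursing on uniform remainders. Our construction shares this remove-and-recurse idea, but it must use few components and respect individual budgets.

## III. Main Result

We begin with two notions used in the proofs. Write $\Delta^d$ for the set of probability vectors of length $d$.

**Definition 2 (Sharing schemes).** A *$(d,K,\kappa)$-scheme* is a random variable $\sigma$ with at most $K$ values and the following property. For every $\theta\in\Delta^d$ there are nonnegative variables $T_1,\dots,T_d$, independent given $\sigma$, such that
$$
\mathbb ET_j=\frac{\theta_j}{2},\qquad \Pr\Big(\sum_jT_j<t\Big)\le\kappa t\quad\text{for all }t>0 .
$$

The law of $\sigma$ does not depend on $\theta$. This allows one signal to serve all attack types at once.

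**Definition 3 (Blocks).** An *$\varepsilon$-block* is a measure
$$
p\cdot\mathrm{Law}(a+\xi_1+\dots+\xi_N),
$$
where $p>0$, $a\ge0$, and the $\xi_l$ are independent and nonnegative with $p\,\mathbb E\xi_l\le\varepsilon$. We call $p$ the *mass*, $a$ the *offset*, $\xi_l$ a *piece*, and $p\,\mathbb E\xi_l$ the *cost* of that piece.

A block will describe what happens under one signal value. Its offset can be divided freely among the operators, but each piece must be generated and paid for by one operator.

**Lemma 2.** *If $W$ has degree $d$ and a $(d,K,\kappa)$-scheme exists, then*
$$
V_{K+1}\ge L(\kappa\alpha^\star),\qquad V_K\ge1-\kappa\alpha^\star/2 .
$$

*Proof.* For each $i$, apply the scheme to the shares $\theta^{(i)}_j=w_{j,i}X_js^\star_{j,i}/z_i^\star$, of which at most $d$ are nonzero. Take the resulting families $T^{(i)}$ to be independent given $\sigma$.

With probability $1-\delta$, send an extra signal value on which all allocations are zero. Otherwise send $\sigma$ and put
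$$
x_{i,j}=\frac{2z_i^\star}{\delta w_{j,i}}\,T_j^{(i)}
$$
when $w_{j,i}>0$, and $x_{i,j}=0$ when $w_{j,i}=0$. Then $\mathbb Ex_{i,j}\le X_js^\star_{j,i}$, so the strategy is feasible.

Given that the defense is active, $\Pr(Z_i<t)\le\kappa\delta t/(2z_i^\star)$. By the union bound, the guarantee is at least $\delta(1-\kappa\delta\alpha^\star/2)$. The choice $\delta=\min\{1,1/(\kappa\alpha^\star)\}$ gives the first claim. The choice $\delta=1$ needs no extra signal value and gives the second. ∎

### A. Upper Bound on the Signal Size

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that every network of degree $d$ satisfies $K(W)\le Cd^{1/3}$.*

Write $\mathrm{Leb}_I$ for Lebesgue measure on $I$. The main task is to express $\mathrm{Leb}_{[0,1]}$ exactly as a sum of $O(\varepsilon^{-1/3})$ $\varepsilon$-blocks. Cutting into subintervals gives only $O(\varepsilon^{-1/2})$, but it is useful for small remainders.

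**Lemma 3.** *Let $\omega$ be an absolutely continuous measure of mass $M$ on a subinterval of $[0,1]$ of length $\ell$. For every integer $J\ge1$, the measure $\omega$ is a sum of at most $2J$ $(M\ell/J^2)$-blocks.*

*Proof.* Cut the interval at $J-1$ equally spaced points and at $J-1$ quantiles of $\omega$. Each part has mass at most $M/J$ and length at most $\ell/J$. It is a block with one piece, whose offset is its left endpoint. ∎

The next lemma is the core of the construction.

**Lemma 4.** *Let $k\ge42$ be an integer and $h=2^{-k}$. Then*
$$
\mathrm{Leb}_{[0,1]}-(1-h)\,\mathrm{Leb}_{[1/2,1]}
$$
*is a sum of at most $10/h$ $6h^3$-blocks.*

*Proof.* We decompose Lebesgue measure on the whole line, and then keep part of the decomposition.

*Step 1: a parity identity.* Let $\delta_a$ be the point mass at $a$, and let $\Gamma_u=u\sum_{l\in\mathbb Z}\delta_{lu}$. Then $\mathrm{Leb}_{\mathbb R}=\Gamma_u*\mathrm{Unif}[0,u]$.

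Let $B\sim\mathrm{Binomial}(N,q)$ with $q<1/2$, and put $\beta=(1-2q)^N$. The variable $B$ is even with probability $(1+\beta)/2$. Comparing masses at even and odd multiples of $u$ gives
$$
\Gamma_u=\frac1{1+\beta}\,\Gamma_{2u}*\mathrm{Law}(uB)+\frac{\beta}{1+\beta}\,\delta_u*\Gamma_{2u}. \tag{2}
$$

*Step 2: a tree of measures.* Each node of the tree carries a measure
$$
A\,\delta_a*\Gamma_u*\nu,
$$
where $\nu$ is the law of a sum of independent pieces. It also carries two nonnegative integers, a *rank* $\rho$ and a *height* $r$, with $u=h2^{\rho-r}$.

The root has $A=1$, $a=0$, $\nu=\mathrm{Unif}[0,h^2]$, $\rho=0$ and $r=k$. Its measure is $\mathrm{Leb}_{\mathbb R}$.

A node with $\rho>k/3$ is a *dropped leaf*. A node with $\rho\le k/3$ and $r=0$ is a *finished leaf*. At every other node we apply (2) with
$$
N=2^{k-2\rho-2},\qquad \beta=16^{-2r},\qquad q=\tfrac12\big(1-\beta^{1/N}\big).
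$$
Here $N$ is a positive integer and $Nq\le4r\ln2\le3r$. The two children are as follows.

- The *first child* has weight $A/(1+\beta)$, rank $\rho$ and height $r-1$. It gains $N$ pieces, each distributed as $u\cdot\mathrm{Bernoulli}(q)$.
- The *second child* has weight $A\beta/(1+\beta)$, shift $a+u$, rank $\rho+2r$ and height $3r-1$. It gains no pieces.

Both children have spacing $2u$, consistent with their ranks and heights. Each step either lowers the height or raises the rank, so the tree is finite. The leaf measures sum to $\mathrm{Leb}_{\mathbb R}$, and the leaf weights sum to one. By induction, every node has even rank and satisfies
$$
A\le16^{-\rho},\qquad u\le h^{2/3}. \tag{3}
$$

A leaf is determined by the list $r_1,\dots,r_s$ of heights at which its path takes a second child. Its rank is $2(r_1+\dots+r_s)$. Hence
$$
\sum_{\text{leaves}}2^{-\rho}\le\sum_{s\ge0}\Big(\sum_{r\ge1}4^{-r}\Big)^s=\frac32. \tag{4}
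$$
Combining (3) and (4),
$$
\sum_{\text{dropped leaves}}A\le\frac32\,8^{-k/3}=\frac{3h}2. \tag{5}
$$

*Step 3: cost, range and tail.* A Bernoulli piece created at rank $\rho$ and height $r$ has mean
$$
qu\le 3ru/N=12\,r2^{-r}8^\rho h^2\le6\cdot8^\rho h^2 .
$$
Ranks never decrease along a path, so every piece at a leaf of rank $\rho$ has mean at most $6\cdot8^\rho h^2$. This includes the uniform piece.

A finished leaf has $u=h2^\rho$. Its measure is a sum of translates of $\nu$, with offsets in $a+u\mathbb Z$, each of mass $Au\le8^{-\rho}h$. Therefore every such translate with a nonnegative offset is a $6h^3$-block.

Let $\xi$ be the sum of the Bernoulli pieces at a leaf. No pair $(\rho,r)$ occurs twice on a path. Summing $Nu$ and $Nqu$ over even $\rho\le k/3$ and over $r\ge1$ gives
$$
\xi\le\sum_{\rho,r}2^{-\rho-r-2}\le\frac13,\qquad
\mathbb E\xi\le\sum_{\rho,r}3rh2^{\rho-r}\le8h^{2/3}.
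$$
In particular, $\nu$ is supported in $[0,1/2]$.

Each Bernoulli piece is at most $h^{2/3}$. The bound $e^t\le1+(e-1)t$ on $[0,1]$ then gives $\mathbb E\exp(\xi/h^{2/3})\le e^{8(e-1)}\le e^{14}$. Put $g=\sqrt h$. At any point $x\ge g$, the density of $\nu$ is at most
$$
h^{-2}\Pr(\xi\ge g-h^2)\le h^{-2}\exp\big(15-h^{-1/6}\big)\le h. \tag{6}
$$
The last inequality reads $2^{k/6}\ge15+3k\ln2$, which holds for $k\ge42$.

*Step 4: restriction to the interval.* From each finished leaf, keep the translates with offsets in $[0,1/2-g]$. Let $\mu$ be their sum. Since $u\le1/2$, an interval of length at most $1/2$ contains at most $1/u$ points of $a+u\mathbb Z$. By (4), we have kept at most $3/(2h)$ blocks.

By construction, $\mu\le\mathrm{Leb}_{[0,1]}$. By (6), the density of $\mu$ on $[1/2,1]$ is at most $h$. Hence
$$
\omega:=\mathrm{Leb}_{[0,1]}-(1-h)\,\mathrm{Leb}_{[1/2,1]}-\mu
$$
is a nonnegative measure with density at most one, and $\omega([1/2,1])\le h/2$.

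On $I=[g,1/2-g]$, the measure $\omega$ has two sources.

- Each dropped leaf gives $I$ mass at most $A$. By (5), these total at most $3h/2$.
- The translates from finished leaves with offsets in $[-1/2,0)$ have total mass at most one. By (6), they give $I$ mass at most $h$.

Thus $\omega(I)\le3h$.

On each of the four intervals $[0,g]$, $I$, $[1/2-g,1/2]$ and $[1/2,1]$, the product of $\omega$-mass and length is at most $6h$. Lemma 3 with $J=1/h$ writes $\omega$ as a sum of at most $8/h$ $6h^3$-blocks. Together with $\mu$, this gives at most $10/h$ blocks. ∎

*Proof of Theorem 1.* Let $Q(\varepsilon)$ be the least number of $\varepsilon$-blocks that sum to $\mathrm{Leb}_{[0,1]}$. It is nonincreasing, and it is finite by Lemma 3.

A decomposition of $\mathrm{Leb}_{[0,1]}$ can be shrunk onto either half of $[0,1]$. This halves both masses and lengths, so it divides all costs by four.

For $\varepsilon\le\varepsilon_0:=6\cdot2^{-126}$, choose $h=2^{-k}$ with $k\ge42$ and $6h^3\le\varepsilon<48h^3$. Apply Lemma 4, and cover $(1-h)\mathrm{Leb}_{[1/2,1]}$ by a shrunken decomposition with its masses multiplied by $1-h$. This gives
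$$
Q(\varepsilon)\le37\,\varepsilon^{-1/3}+Q(4\varepsilon).
$$
Iterating until the argument exceeds $\varepsilon_0$, we obtain
$$
Q(\varepsilon)\le\frac{37\,\varepsilon^{-1/3}}{1-4^{-1/3}}+Q(\varepsilon_0)\le C_0\,\varepsilon^{-1/3}\qquad(0<\varepsilon\le1)
$$
for an absolute constant $C_0$.

Now take a decomposition into $Q(1/d)$ $(1/d)$-blocks. Its offsets are nonnegative, so the total cost of its pieces is at most $\int_0^1t\,dt=1/2$. Shrink one copy onto each half of $[0,1]$. We obtain $K=2Q(1/d)$ blocks summing to $\mathrm{Leb}_{[0,1]}$. Each piece costs at most $1/(4d)$, and all pieces together cost at most $1/4$. Let block $b$ have mass $p_b$ and offset $a_b$, and set $\Pr(\sigma=b)=p_b$.

Given $\theta\in\Delta^d$, give operator $j$ capacity $\theta_j/2$. Assign the pieces one at a time, each to an operator whose unused capacity covers its cost. This never fails. Otherwise the total unused capacity would be below $d\cdot\frac1{4d}$, and the cost already assigned would exceed $1/4$.

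Let $c_j$ be the final unused capacities. The mixture has mean $1/2$, so $\sum_jc_j=\sum_bp_ba_b\ge1/4$. When $\sigma=b$, let $T_j$ be the sum of the pieces of block $b$ assigned to $j$, plus the fraction $c_j/\sum_lc_l$ of $a_b$.

The $T_j$ are independent given $\sigma$, their means are $\theta_j/2$, and their sum is uniform on $[0,1]$. This is a $(d,K,1)$-scheme. By Lemmas 1 and 2, $K(W)\le2C_0d^{1/3}+1$. ∎

The resulting constant $C$ is large, and we have not optimized it.

### B. Lower Bound on the Signal Size

A bound of the same order holds for every network.

**Theorem 2 (Lower bound).** *For every network of degree $d$, there are budgets at which every optimal $K$-signal strategy satisfies*
$$
\Pr(\sigma=b)\le(12/d)^{1/3}\quad\text{for all }b.
$$
*In particular, $K(W)\ge(d/12)^{1/3}$.*

*Proof.* Choose $i$ such that $D=\{j:w_{j,i}>0\}$ has size $d$. Put $X_j=1/w_{j,i}$ for $j\in D$, and $X_j=1$ otherwise. Put $Y_i=d/4$.

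Take a routing matrix $S$ with positive entries and $s_{j,i}\ge3/4$ for $j\in D$. Then $Y_i/z_i(S)\le1/3$. Choose the other attack budgets small enough that $\alpha(S)\le1/2$. It follows that $Y_i/z_i^\star\le\alpha^\star\le1/2$. By Lemma 1, any optimal strategy makes $Z_i$ uniform on $[0,R]$, where $R=2z_i^\star\ge d$.

Fix a signal value $b$ with probability $p>0$. Given $\sigma=b$, the contributions $T_j=w_{j,i}x_{i,j}$ are independent and nonnegative. Their conditional essential suprema $R_j$ therefore satisfy $\sum_jR_j\le R$. The budgets give $p\,\mathbb E[T_j\mid\sigma=b]\le1$. Hence
$$
\mathrm{Var}(Z_i\mid\sigma=b)\le\sum_jR_j\,\mathbb E[T_j\mid\sigma=b]\le R/p .
$$

On the other hand, the conditional density of $Z_i$ is at most $1/(pR)$. So $Z_i$ deviates from its conditional mean by more than $t$ with conditional probability at least $1-2t/(pR)$. Thus
$$
\mathrm{Var}(Z_i\mid\sigma=b)\ge\int_0^{pR/2}2t\Big(1-\frac{2t}{pR}\Big)dt=\frac{p^2R^2}{12}.
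$$
The two bounds give $p^3\le12/R\le12/d$. Since $V_K$ is attained, the bound on $K(W)$ follows. ∎

Theorems 1 and 2 give the cube-root law
$$
K(W)=\Theta(d^{1/3}).
$$
Theorem 2 bounds every signal probability, so the required number of bits is $\frac13\log_2d+O(1)$ also when the signal is measured by its entropy.

### C. One Shared Bit Versus None

The growth with $d$ is the price of exact optimality. Near-optimality needs only a signal whose size is independent of the network. Let $\gamma$ be Euler's constant, and let $\kappa_0=2e^{-\gamma}<1.123$.

**Theorem 3 (Small signals).** *In every NDWL game,*
$$
V_2\ge L(\kappa_0\alpha^\star)\ge\frac{e^\gamma}{2}V,\qquad V_1\ge1-\frac{\kappa_0\alpha^\star}{2}.
$$
*Moreover, $V_{K+1}\ge L\big((1+1/K)\alpha^\star\big)$ for every $K\ge1$.*

*Proof.* The function $\alpha L(\alpha)$ is nondecreasing, so $L(\kappa_0\alpha^\star)\ge V/\kappa_0$. By Lemma 2, it remains to construct a $(d,1,\kappa_0)$-scheme and a $(d,K,1+1/K)$-scheme. Operators with $\theta_j=0$ use $T_j=0$ and are omitted below.

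For the first scheme, take independent uniform variables $U_j$ on $[0,1]$ and put
$$
T_j=c_jU_j^{1/\theta_j},\qquad c_j=(1+\theta_j)/2.
$$
Then $\mathbb ET_j=\theta_j/2$, and the density of $T_j$ is at most $\theta_jc_j^{-\theta_j}t^{\theta_j-1}$ on $(0,\infty)$. Since $\sum_j\theta_j=1$, Dirichlet's integral bounds the density of the sum by
$$
2\prod_j\Gamma(1+\theta_j)(1+\theta_j)^{-\theta_j}, \tag{7}
$$
where $\Gamma(\cdot)$ is the gamma function.

For $0<\theta\le1$, the Weierstrass product gives
$$
\ln\Gamma(1+\theta)+\gamma\theta=\sum_{l\ge1}\Big(\frac\theta l-\ln\Big(1+\frac\theta l\Big)\Big)
\le\theta-\ln(1+\theta)+\frac{\theta^2}3\le\theta\ln(1+\theta).
$$
The first inequality uses $\sum_{l\ge2}1/(2l^2)<1/3$. The second uses $(1+\theta)\ln(1+\theta)-\theta\ge\theta^2/2-\theta^3/6\ge\theta^2/3$. Hence (7) is at most $2e^{-\gamma}$.

For the second scheme, let $\sigma$ be uniform on $\{1,\dots,K\}$. Given $\sigma$, let the $T_j$ be independent gamma variables with shapes $\theta_j\sigma$ and scale $1/(K+1)$. Then $\mathbb ET_j=\theta_j/2$. With $x=(K+1)t$, the density of the sum at $t$ is
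$$
\frac{K+1}{K}\sum_{b=1}^Ke^{-x}\frac{x^{b-1}}{(b-1)!}\le1+\frac1K.\qquad∎
$$

The first scheme is modeled on the Dickman law, which is infinitely divisible and has maximal density $e^{-\gamma}$. We do not claim that $\kappa_0$ is optimal.

By Theorem 3, a strong defender loses little even without a signal. A weak defender can lose almost all of its value.

**Theorem 4 (No signal).** *Fix $W,\mathbf X,\mathbf Y$. In $\mathrm{NDWL}(W,\lambda\mathbf X,\mathbf Y)$, as $\lambda\to0$,*
$$
V_1=\Theta(\lambda^\tau),\qquad V_2=\Theta(\lambda).
$$
*The implied constants depend on $W,\mathbf X,\mathbf Y$.*

*Proof.* The claim about $V_2$ follows from Lemma 1 and Theorem 3, because $\alpha^\star$ scales as $1/\lambda$.

For the lower bound on $V_1$, fix a cover of size $\tau$. Each operator $j$ in the cover is independently active with the probability that exhausts its budget. When active, it allocates $2nY_i/w_{j,i}$ to every $i$ with $w_{j,i}>0$, and otherwise it allocates nothing. For small $\lambda$, each activation probability is a constant multiple of $\lambda$. If all $\tau$ operators are active, then $Z_i\ge2nY_i$ for every $i$. By Markov's inequality and the union bound, the defender then wins with probability at least $1/2$.

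For the upper bound, let the attacker play $y=\mathbf Y$. Let $E_j$ be the event that $w_{j,i}x_{i,j}\ge Y_i/d$ for some $i$. These events are independent, and Markov's inequality gives
$$
\Pr(E_j)\le\lambda dX_j\max_i(w_{j,i}/Y_i).
$$
If the defender wins, the indices $j$ for which $E_j$ occurs form a cover. So at least $\tau$ of the events occur, which has probability $O(\lambda^\tau)$. ∎

Thus, whenever no single resource type is effective against every attack type, the ratio $V_2/V_1$ is unbounded over budgets.

## IV. Exact Values for Two Attack Types

Two architectures are compared in [1]: a specialist–generalist network, and an independent-defense benchmark in which $W$ is the $2\times2$ identity. Both have degree at most two.

**Theorem 5 (Exact values).**

*(a) If $d\le2$, then $V_2=V$. If in addition $\alpha^\star\le1$, then $V_1=V$.*

*(b) If $W$ is the $2\times2$ identity, $X_1\le Y_1$ and $X_2\le Y_2$, then*
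$$
V_1=\frac{X_1X_2}{6\,Y_1Y_2}.
$$

*Proof.* (a) Write $\theta_1=\sum_{l\in P}2^{-l}$ for a set $P$ of positive integers. Let $B_1,B_2,\dots$ be independent fair bits, and put
$$
T_1=\sum_{l\in P}2^{-l}B_l,\qquad T_2=\sum_{l\notin P}2^{-l}B_l.
$$
These variables are independent, have means $\theta_1/2$ and $\theta_2/2$, and have a uniform sum. This is a $(2,1,1)$-scheme, and Lemma 2 applies.

(b) Rescale each coordinate so that $Y_1=Y_2=1$, and hence $X_i\le1$. Let $G_i(t)=\Pr(Z_i\ge t)$. Independent operators win against a fixed attack $y$ with probability $G_1(y_1)G_2(y_2)$.

For the lower bound, choose $G_i(t)=X_i\big(1-\sqrt{t/3}\big)_+$ for $t>0$. This law has mean $X_i$. For $s,t\ge0$ we have
$$
2(1-s)_+(1-t)_+\ge1-s^2-t^2.
$$
Indeed, on $[0,1]^2$ the difference is $(1-s-t)^2$, and elsewhere the right side is negative. Therefore
$$
G_1(y_1)G_2(y_2)\ge\frac{X_1X_2}2\Big(1-\frac{y_1+y_2}3\Big).
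$$
Taking expectations gives a guarantee of $X_1X_2/6$.

For the upper bound, take any independent strategy with guarantee $v>0$. Let $\phi(y)$ be the infimum of its payoff over attack laws with mean $y$. The function $\phi$ is convex and bounded on $\mathbb R_+^2$, with $\phi(y)\le G_1(y_1)G_2(y_2)$ and $\phi(1,1)=v$. A supporting plane at $(1,1)$ gives
$$
G_1(y_1)G_2(y_2)\ge c-a_1y_1-a_2y_2,\qquad c=v+a_1+a_2 .
$$
Since $G_i(t)\to0$ as $t\to\infty$ and $v>0$, both $a_i$ are positive.

Consider the curve $y_1=ct^2/a_1$, $y_2=c(1-t)^2/a_2$ for $t\in[0,1]$. Along it, $G_1G_2\ge2ct(1-t)$. Using $X_i\ge\int_0^\infty G_i$ and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
X_1X_2&\ge\frac{4c^2}{a_1a_2}\int_0^1t\,G_1(y_1(t))\,dt\int_0^1(1-t)\,G_2(y_2(t))\,dt\\
&\ge\frac{8c^3}{a_1a_2}\Big(\int_0^1t(1-t)\,dt\Big)^2=\frac{2c^3}{9a_1a_2}.
\end{aligned}
$$
The arithmetic–geometric mean inequality gives $c^3\ge27va_1a_2$. Hence $X_1X_2\ge6v$. ∎

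#### Numerical illustration for two attack types

Consider the benchmark of part (b). At $\mathbf X=\mathbf Y$, one shared bit raises the guarantee from $1/6$ to the centralized value $1/4$. At $\mathbf X=\mathbf Y/10$, it raises the guarantee from $1/600$ to $1/40$.

## V. Conclusions

The continuous random variable that coordinates a networked defense can be replaced by a finite signal with no loss of value. For worst-case budgets, the signal needs $\Theta(d^{1/3})$ values, whatever the number of attack types and the sizes of the positive weights. One bit already secures more than 89% of the value, while a weak defender with no signal is limited by the cover number of its network. We have not determined the best constant in the cube-root law, the best one-bit approximation factor, or the exact value $V_1$ for general networks.
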